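# On the Computational Price of Monotonicity in the Estimation of Multivariate Isotonic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be an isotonic function on $[0,1]^d$ which is the mean of a bounded random function, and suppose that $n$ independent copies of the latter can be evaluated at chosen points. The envelope method gives a monotone estimator with uniform error of order $(d\log n/n)^{1/2}$, but it uses exponentially many evaluations in $d$. We determine the best rate that a monotone estimator can guarantee in all dimensions with polynomially many evaluations per fitted value. Suppose that $M$ has Hölder smoothness $\beta\le2$ and that the increments of the noise over a distance $t$ have standard deviation at most $t^\gamma$, where $0\le\gamma\le\min(\beta,1/2)$. The rate is then $n^{-\beta/(2(\beta+1-\gamma))}$, up to factors polynomial in $d$ and $\log n$. For a Lipschitz function and noise of empirical-process type, $n^{-1/2}$ becomes $n^{-1/3}$. The rate is attained with $d+1$ evaluations. When $n$ is a sufficiently high power of $d$, it cannot be improved with $\exp(d^{1-\varepsilon})$ adaptive evaluations. We also find the degree of strict monotonicity that removes the loss, and apply the upper bound to partial frontier functions.

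*AMS 2020 subject classification:* 62G05; 62C20; 68Q17

*Key words:* isotonic, envelope estimator, minimax rate, query complexity, computational–statistical gap, frontier modeling.

## 1 Introduction

Consider a function $M$ on a rectangle $\mathbb D\subset\mathbb R^d$ which is isotonic, that is, nondecreasing in each argument. An accurate estimator $\hat M_n$ of $M$ is often easy to compute but not isotonic. It can be corrected by averaging its two envelopes

$$\hat M_n^u(x)=\sup_{x'\le x}\hat M_n(x'),\qquad \hat M_n^\ell(x)=\inf_{x'\ge x}\hat M_n(x').\tag{1}$$

Mukerjee and Stern (1994) proposed this correction as a computationally feasible way of handling several arguments. It never increases the uniform error. Daouia and Park (2013) showed that it also preserves the limit law when $M$ is smooth and strictly increasing and the error process is asymptotically equicontinuous, so that monotonicity comes "free of charge". Related guarantees hold for rearrangement (Chernozhukov, Fernández-Val and Galichon 2009) and for least squares projection (Westling, van der Laan and Carone 2020).

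These results are most attractive for estimators, such as partial frontiers, whose root-$n$ rate does not deteriorate with $d$. But all three corrections work on a full grid, whose size is exponential in $d$. This raises the question whether some other general method is both statistically free and computationally feasible.

In this paper we show that there is no such method, and we find the exact loss in the exponent. We observe independent bounded random functions $W_1,\dots,W_n$ with mean $M$. The cost of an estimator is the number of points at which it evaluates them to produce one fitted value. Let $\beta\le2$ be the smoothness of $M$, and let $\gamma\le\min(\beta,1/2)$ be the mean square smoothness of the noise. Up to factors polynomial in $d$ and $\log n$, the best uniform errors that can be guaranteed for all $n$ and $d$ are as follows.

| Estimator | Cost | Error |
|---|---|---|
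| unconstrained | $d+1$ | $n^{-1/2}$ |
| isotonic | $(C\log n)^d$ | $n^{-1/2}$ |
| isotonic with probability at least $1/2$ | polynomial in $n$ and $d$ | $n^{-\beta/(2(\beta+1-\gamma))}$ |

The main result is the lower bound in the last line (Theorem 1). It covers all randomized and adaptive procedures that see the data through evaluations, whether or not they start from the sample mean. It needs no complexity-theoretic assumption. A tilted version of the interpolation used in the proofs of Daouia and Park attains the bound (Theorem 2). Together the two theorems give the optimal exponent for every polynomially small lower bound on the slopes of $M$ (Corollary 1). The upper bound also yields a polynomial-time isotonic estimator of the order-$m$ frontier (Theorem 3).

The closest earlier work is on local monotonicity filters. Saks and Seshadhri (2010) correct a function on a grid of side $K$ with $(\log K)^{O(d)}$ evaluations per value. Lower bounds exponential in $d$ were obtained by them, by Bhattacharyya *et al.* (2012), by Awasthi *et al.* (2015) and by Gergatsouli, Lucier and Tzamos (2020). In those bounds the procedure has to return a monotone function from inputs that may be far from monotone in the uniform norm. They do not give a loss of rate for an input that is uniformly close to a monotone function. Indeed, on $\{0,1\}^d$ such an input can be repaired by adding a linear function, which multiplies the error by only $O(d)$.

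We borrow from this literature the device of hiding a comparable pair of points on the two sides of the middle layer of a cube. What is new is a way to chain more than any fixed power of $d$ of these devices, so that violations of the size of the sampling error add up.

Section 2 states the general results and explains the proof. Section 3 gives the applications, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

## 2 General results

Let $\mathbb D=[0,1]^d$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$, $\|\cdot\|_{\mathbb D}$ for the sup-norm on $\mathbb D$, and $e_j$ for the unit vectors. Fix $\beta>0$ and $0\le\gamma\le\min(\beta,1/2)$. For $c\ge0$, let $\mathcal P_d(c)$ be the class of laws of random functions $W:\mathbb D\to[-1,1]$ such that, with $M=\mathbb EW$,

*(C1)* $M(x+te_j)-M(x)\ge ct$ whenever $t\ge0$ and $x,x+te_j\in\mathbb D$;

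*(C2)* for each $x$ there is a polynomial $P_x$ of degree less than $\beta$ with $|M(x')-P_x(x')|\le\|x'-x\|^\beta$ for all $x'\in\mathbb D$;

*(C3)* $\operatorname{Var}\{W(x)-W(x')\}\le\|x-x'\|^{2\gamma}$ for all $x\neq x'$.

Plain monotonicity is the case $c=0$. The data $W_1,\dots,W_n$ are independent copies of $W$, and $\hat M_n=n^{-1}\sum_iW_i$.

An estimator $\tilde M_n$ has *cost* $q$ if its values are produced as follows. A procedure receives $x\in\mathbb D$ and a random seed, which is independent of the data and the same for all $x$. It chooses at most $q$ points $y\in\mathbb D$ one after another, learns $W_1(y),\dots,W_n(y)$ at each, and returns $\tilde M_n(x)$. It may know $n,d,\beta,\gamma,c$, and all other computation is free. This covers a preliminary fitting stage, provided that its evaluations are counted in $q$.

The rates are governed by the bandwidth

$$h_n(c)=\min\left\{n^{-1/(2(\beta+1-\gamma))},\ (c\sqrt n)^{-1/(1-\gamma)}\right\},$$

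where the second term is infinite if $c=0$.

**Theorem 1.** *There is a constant $C=C(\beta)$ such that the following holds for every $\nu\ge1$, every $\varepsilon\in(0,1)$ and all sufficiently large $d$. Suppose that $n\le d^\nu$, $0\le c\le1/(2d)$ and*

$$\varrho:=\frac{h_n(16d^2c)^\beta}{C\,d^{\beta+2}}\ \ge\ n^{-1/2}.$$

*Then for every estimator $\tilde M_n$ of cost at most $\exp(d^{1-\varepsilon})$ there is a law in $\mathcal P_d(c)$ under which*

$$\mathbb P\left\{\tilde M_n\text{ is isotonic and }\|\tilde M_n-M\|_{\mathbb D}\le\varrho\right\}\le1/n .$$

The power of $d$ in $\varrho$ does not depend on $\nu$. This is what makes the theorem a statement about the exponent of $n$. For $c=0$, the condition $\varrho\ge n^{-1/2}$ holds as soon as $n$ exceeds a fixed power of $d$.

For the upper bounds, let $1/h$ be an integer and call the points of $h\mathbb Z^d\cap\mathbb D$ *nodes*. With $\mathbf 1=(1,\dots,1)$ and integer parts taken componentwise, put

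$$\mathcal I_hf(x)=\int_0^1f\big(h\lfloor x/h+t\mathbf 1\rfloor\big)\,dt,\qquad \mathcal T_hf(x)=\mathcal I_hf(x)+h^\beta\sum_{j=1}^dx_j .$$

Here $\mathcal I_h$ is simplicial interpolation (Kuhn 1960), which uses at most $d+1$ nodes for each $x$. It replaces the cellwise affine interpolant of Daouia and Park, which may jump across faces when $d\ge2$. Restoring monotonicity by a small linear term is a classical device (Shisha 1965).

**Theorem 2.** *Let $\beta\le2$, $0\le c\le1$, $n\ge2$ and $N:=n/(14d\log n)\ge1$. Take $h=1/\lfloor1/h_N(c)\rfloor$. The estimator $\mathcal T_h\hat M_n$ has cost $d+1$. Under every law in $\mathcal P_d(c)$, with probability at least $1-1/n$ it is isotonic and*

$$\|\mathcal T_h\hat M_n-M\|_{\mathbb D}\le4(d+1)\,h_N(c)^\beta+N^{-1/2}.$$

The next statement gives the first two lines of the table. Its second part rests on the dyadic idea of Saks and Seshadhri (2010).

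**Proposition 1.** *Let $\beta\le2$ and $n\ge2$. For some $C=C(\beta)$, uniform error at most $C(d\log n/n)^{1/2}$ is attained with probability at least $1-1/n$, throughout $\mathcal P_d(0)$, by an unconstrained estimator of cost $d+1$. It is also attained by an estimator of cost $(C\log n)^d$ that is always isotonic.*

For $n\le d^\nu$ the last cost is $\exp(d^{1+o(1)})$. Hence the power of $d$ in the cost allowed by Theorem 1 cannot be raised above one.

To combine the bounds, let $\kappa\in(0,\infty]$, with $n^{-\infty}=0$. Call $\alpha$ *feasible* if there is a constant $b$ with the following property. For all $n\ge2$ and $d\ge1$, some estimator of cost at most $(nd)^b$ is, with probability at least $1/2$ under every law in $\mathcal P_d(n^{-\kappa})$, isotonic and uniformly within $b\,d^{\,b}n^{-\alpha}$ of $M$.

**Corollary 1.** *For $\beta\le2$, the supremum of the feasible exponents is*

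$$\alpha^*=\min\left\{\frac12,\ \max\left(\frac{\beta}{2(\beta+1-\gamma)},\ \frac{\beta(1-2\kappa)}{2(1-\gamma)}\right)\right\}.$$

Theorem 2 follows from a deterministic fact.

**Lemma 1.** *Let $M$ satisfy (C1) and (C2) with $\beta\le2$, and let $Z=f-M$. Suppose that $|Z|\le\zeta$ at the nodes, and that $Z(x+he_j)-Z(x)\ge-h\max(c,h^\beta)$ for neighbouring nodes. Then $\mathcal T_hf$ is isotonic and $\|\mathcal T_hf-M\|_{\mathbb D}\le(d+1)h^\beta+\zeta$.*

The idea behind Theorem 1 is the following. Take two nearby points $x\le x'$ at which $M$ has the same value but the noise is independent. Arrange that a procedure started at either point cannot find the noise attached to the other. It cannot then rule out that the two sample means are in the wrong order. To stay monotone, it must add about one standard error more at $x'$ than at $x$. Next arrange that what is seen from $x'$ also looks like what is seen from the *lower* point of another such pair, under a different law. Repeating this $L$ times forces an error of $L$ standard errors.

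The difficulty is to make $L$ exceed every fixed power of the dimension. The next lemma does this. A *pattern* is an isotonic map $\mathbb Z^p\to\{-1,0,1\}$.

**Lemma 2.** *Let $T,J\ge1$ be integers and let $s$ be a positive multiple of $4$. Put*

$$p=Ts(3^J-1)/2,\qquad\eta=1/(48JT),\qquad\delta=5p\exp(-2s\eta^2).$$

*There are finitely supported laws $\Pi_j$, $0\le j<(T+1)^J$, on patterns vanishing at the origin, with the following property. For each $j\ge1$ one can construct jointly $\Phi\sim\Pi_{j-1}$, $\Phi'\sim\Pi_j$, a pattern $\Psi$, a colouring $\chi:\mathbb Z^p\to\{1,2\}$ and a vector $u\in\{0,1\}^p$ such that, for every fixed $v\in\mathbb Z^p$:*

*(a) given $\Phi$, with probability at least $1-\delta$ we have $\Psi(v)=\Phi(v)$, and $\chi(v)=1$ if this value is $0$;*

*(b) given $\Phi'$, with probability at least $1-\delta$ we have $\Psi(u+v)=\Phi'(v)$, and $\chi(u+v)=2$ if this value is $0$.*

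The patterns behave like a counter with $J$ digits in base $T+1$. Each step uses up one block of coordinates, and each carry rebuilds the used blocks elsewhere. An additional digit multiplies the number of states by $T+1$, while the dimension only about triples.

## 3 Main applications

### 3.1 Estimation of mean response surfaces

Suppose that $W_i(x)$ is the output of a complex system at the setting $x$ under the $i$th of $n$ recorded scenarios, and that it can be found only by running the system. The mean response may be known to be isotonic although the individual responses are not. This is the model of Section 2.

The value $\gamma=1/2$ is typical of empirical processes. It holds for a $\{0,1\}$-valued response with $\mathbb P\{W(x)\ne W(x')\}\le\|x-x'\|$. For $\gamma=1/2\le\beta\le2$, Corollary 1 gives the rate $n^{-\beta/(2\beta+1)}$ under plain monotonicity. A root-$n$ problem thus acquires the rate of univariate nonparametric regression, only because the estimator has to be monotone and affordable. Some cases are listed below.

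| $M$ | $\gamma$ | $\alpha^*$ for $c=0$ | $\alpha^*=1/2$ exactly when |
|---|---|---|---|
| Lipschitz | $1/2$ | $1/3$ | $\kappa\le1/4$ |
| $\beta=2$ | $1/2$ | $2/5$ | $\kappa\le3/8$ |
| $\beta=2$ | $0$ | $1/3$ | $\kappa\le1/4$ |

Theorem 1 applies in particular to implementations of (1), of rearrangement and of isotonic projection by sparse grids, Monte Carlo or numerical optimization. Under its conditions, each of them fails for some law either to be monotone or to have error at most $\varrho$. The last column shows that the strict monotonicity assumed by Daouia and Park also has a computational role, and says how much of it is needed.

### 3.2 Estimation of partial frontier functions

Let $X\in\mathbb R^d$ be a vector of inputs, rescaled so that the region of interest is $\mathbb D$, and let $Y\in[0,1]$ be an output. Write $F_X(x)=\mathbb P(X\le x)$, $F(x,y)=\mathbb P(X\le x,Y\le y)$ and $F(y|x)=F(x,y)/F_X(x)$. For an integer $m\ge1$, the order-$m$ frontier of Cazals, Florens and Simar (2002) is

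$$\varphi_m(x)=\int_0^1\{1-F(y|x)^m\}\,dy .$$

It is isotonic when $F(y|x)$ is nonincreasing in $x$. Let $\hat\varphi_{m,n}$ be its empirical version, based on $n\ge2$ independent firms.

**Theorem 3.** *Suppose that $F_X\ge f_0>0$ on $\mathbb D$, that each input has a density bounded by $f_1$, and that $\varphi_m$ is isotonic and satisfies (C2) with $\beta\le2$. There is a constant $C_1=C_1(m,f_0,f_1)$ such that, if $N:=n/(C_1d\log n)\ge1$ and $h=1/\lfloor N^{1/(2\beta+1)}\rfloor$, then with probability at least $1-1/n$ the estimator $\mathcal T_h\hat\varphi_{m,n}$ is isotonic on $\mathbb D$ and*

$$\|\mathcal T_h\hat\varphi_{m,n}-\varphi_m\|_{\mathbb D}\le(4d+5)\,N^{-\beta/(2\beta+1)}.$$

Each fitted value needs at most $d+1$ values of $\hat\varphi_{m,n}$, so the running time is polynomial in $n$ and $d$.

## 4 Concluding Remarks

Over the class $\mathcal P_d(0)$, an estimator can have any two of three properties: monotonicity, the root-$n$ uniform rate up to factors polynomial in $d$ and $\log n$, and polynomial cost. It cannot have all three. This is a phenomenon of growing dimension. For fixed $d$, Proposition 1 keeps the rate at a cost that is a power of $\log n$.

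Theorem 1 concerns estimators that see the data through evaluations and are valid throughout the class. It does not exclude a better method for a particular model that uses the raw data. In particular, we do not claim that Theorem 3 is optimal for frontiers. Other open questions are the sharp powers of $d$, the optimal exponent for $\beta>2$, and the corresponding problem for integrated loss.

## Appendix: proofs

**Proof of Lemma 1.** The value $\mathcal I_hf(x)$ is an average of values of $f$ at nodes within distance $h$ of $x$. Since $\int_0^1\lfloor y+t\rfloor dt=y$, the operator reproduces affine functions. Applying it to $M-P_x$ gives $|\mathcal I_hM(x)-M(x)|\le h^\beta$, and the error bound follows.

The function $f(x)+h^\beta\sum_jx_j$ increases between neighbouring nodes by at least $ch+h^{1+\beta}-h\max(c,h^\beta)\ge0$. Its interpolant is $\mathcal T_hf$. This is isotonic because $x\mapsto\lfloor x/h+t\mathbf 1\rfloor$ is isotonic for each $t$. $\square$

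**Proof of Lemma 2.** For a nonempty set $B$ of coordinates, let $\pi_B^+(v)$ and $\pi_B^-(v)$ be the proportions of $i\in B$ with $v_i>0$ and with $v_i<0$. The first is nondecreasing in $v$ and the second is nonincreasing.

*Step 1: the laws $\Pi_j$.* Put $p_{J+1}=0$ and $p_\ell=Ts+3p_{\ell+1}$, so that $p_1=p$. Partition the $p$ coordinates uniformly at random into labelled blocks. Each level $\ell=1,\dots,J$ receives $T$ *switch blocks* of size $s$. Each level $\ell<J$ also receives one *guard block* of size $2p_{\ell+1}$. Thus the levels beyond $\ell$ contain $p_{\ell+1}$ coordinates.

Write $j$ in base $T+1$ with digits $t_1,\dots,t_J$, the most significant first. At level $\ell$, the first $t_\ell$ switch blocks are *late* and the others are *early*. In each switch block $B$ choose, uniformly and independently, a subset $A$ of size $s/4$ if the block is early and $3s/4$ if it is late. The partition and these subsets form the *layout*.

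Each block carries a test with values in $\{-1,0,1\}$. For a switch block put

$$S=S_A(v)=\{i\in A:v_i\ge0\}\cup\{i\in B\setminus A:v_i>0\}.$$

In each of the following rules, the first clause that applies gives the value. The value is $0$ if neither applies.

- Early switch: $+1$ if $|S|>s/2$; $-1$ if $|A\setminus S|>s/24$.
- Late switch: $-1$ if $|S|\le s/2$; $+1$ if $|S\setminus A|>s/24$.
- Guard $R$ at level $\ell$: $+1$ if $\pi_R^+(v)>2\eta(\ell T-t_\ell)$; $-1$ if $\pi_R^-(v)>2\eta((\ell-1)T+t_\ell)$.

Every test is isotonic and vanishes at $v=0$. List the tests level by level, with the switches of each level before its guard. Define the pattern as the first nonzero value in the list, or $0$ if there is none.

This function is isotonic. To see it, take $v\le v'$ and consider the first test that does not vanish at both points. It equals $-1$ at $v$ or $+1$ at $v'$, and then so does the pattern. Let $\Pi_j$ be the law of the pattern.

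A switch on $B$ can equal $+1$ only if $\pi_B^+>1/24$, and $-1$ only if $\pi_B^->1/24$. Also $1/24=2\eta JT$. Together with the thresholds of the guards, this gives the following for any test on a block $B$ at a level beyond $\ell$:

$$\text{test}=+1\ \Rightarrow\ \pi_B^+>2\eta\ell T,\qquad \text{test}=-1\ \Rightarrow\ \pi_B^->2\eta\ell T.\tag{A.1}$$

*Step 2: the coupling.* From $j-1$ to $j$, the digit of some level $\ell$ rises from $t<T$ to $t+1$, and all later digits fall from $T$ to $0$. Draw an old layout for $j-1$, with pattern $\Phi$. We obtain a new layout, with pattern $\Phi'$, by two changes.

First, let $B$ be switch block number $t+1$ of level $\ell$, with subset $A$. Replace $A$ by a uniformly chosen $A'$ with $A\subset A'\subset B$ and $|A'|=3s/4$. Let $u$ be the indicator vector of $A'\setminus A$. Then

$$S_{A'}(x-u)=S_A(x)=:S(x)\qquad\text{for all }x\in\mathbb Z^p .$$

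Second, if $\ell<J$, let $R$ be the old guard block of level $\ell$, and let $E$ be the set of coordinates at later levels. Thus $|R|=2|E|$. Split $R$ uniformly into halves $E_0$ and $E'$. The new guard block is $R'=E_0\cup E$, and the later levels are laid out afresh on $E'$, with all switches early.

The sets $E,E',E_0$ form a uniform partition of $R\cup E$ into thirds, and the layouts on $E$ and $E'$ are conditionally independent. Hence $\Phi'\sim\Pi_j$. Let $\mathcal B$ consist of $E_0$ and the old blocks inside $E$, and let $\mathcal B'$ consist of $E_0$ and the new blocks inside $E'$. All these sets have at least $s$ elements, and the following holds.

- Given the old layout, $B\setminus A'$ is a uniform subset of $B\setminus A$ of size $s/4$, and each member of $\mathcal B'$ is a uniform subset of $R$ of its size.
- Given the new layout, $A$ is a uniform subset of $A'$ of size $s/4$, and each member of $\mathcal B$ is a uniform subset of $R'$ of its size.

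If $\ell=J$, take $\mathcal B$ and $\mathcal B'$ empty.

*Step 3: typical points.* Let $G$ and $G'$ be the old and new tests on $B$. Set

$$\big(G^*(x),\chi(x)\big)=\begin{cases}(G(x),\,1)&\text{if }|S(x)|\le s/2,\\ (G'(x-u),\,2)&\text{otherwise.}\end{cases}$$

The function $G^*$ is isotonic, since it is isotonic on each part, at most $0$ on the lower part and at least $0$ on the upper part. Define

$$\begin{aligned}V&=\{x:\ G^*(x)=G(x),\ \ |\pi_H^\pm(x)-\pi_R^\pm(x)|\le\eta\ \text{ for all }H\in\mathcal B'\},\\ V'&=\{x:\ G^*(x)=G'(x-u),\ \ |\pi_H^\pm(x)-\pi_{R'}^\pm(x)|\le\eta\ \text{ for all }H\in\mathcal B\}.\end{aligned}$$

We use the inequality of Hoeffding (1963) for sampling without replacement: a proportion in a sample of size $k$ deviates from its mean by at least $\lambda$ in a given direction with probability at most $e^{-2k\lambda^2}$.

Fix $v$ and the old layout. The inequality $G^*(v)\ne G(v)$ requires $|S(v)|>s/2$ and $|S(v)\setminus A'|\le s/24$. Then $S(v)$ fills more than $1/3$ of $B\setminus A$ but at most $1/6$ of the sample $B\setminus A'$. This has probability at most $e^{-s/72}\le e^{-2s\eta^2}$. The other conditions in $V$ fail with total probability at most $4pe^{-2s\eta^2}$.

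Now fix $v$ and the new layout. They determine $S(u+v)=S_{A'}(v)$, and $u$ vanishes on $R'$. The inequality $G^*(u+v)\ne G'(v)$ requires that the complement of $S(u+v)$ fill at least $1/3$ of $A'$ but at most $1/6$ of the sample $A$. So the same bounds apply, and

$$\mathbb P(v\notin V\mid\Phi)\le\delta,\qquad\mathbb P(u+v\notin V'\mid\Phi')\le\delta.\tag{A.2}$$

*Step 4: the two patterns are compatible.* We claim that, for $x\in V$ and $x'\in V'$,

$$x\le x'\ \Rightarrow\ \Phi(x)\le\Phi'(x'-u),\qquad x'\le x\ \Rightarrow\ \Phi'(x'-u)\le\Phi(x).\tag{A.3}$$

Consider the list of tests up to the last switch of level $\ell$, with $G^*$ in place of $G$. Let $\Gamma$ be its first nonzero value, or $0$ if there is none. Then $\Gamma$ is isotonic. The other tests in this list are common to both layouts and unaffected by the shift $u$. Therefore $\Phi(x)=\Gamma(x)$ if $\Gamma(x)\ne0$, and $\Phi'(x'-u)=\Gamma(x')$ if $\Gamma(x')\ne0$.

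Let $x$ and $x'$ be comparable. Unless $\Gamma$ vanishes at both, it is $-1$ at the smaller point or $+1$ at the larger, and (A.3) follows.

Suppose then that $\Gamma(x)=\Gamma(x')=0$. This gives $G(x)=G'(x'-u)=0$, so $|S(x)|\le s/2<|S(x')|$. Hence $x'\le x$ is impossible, and we have $x\le x'$. If $\ell=J$, both patterns vanish and we are done. Otherwise we compare the two guards through $E_0$:

$$\begin{aligned}\pi_R^+(x)&\le\pi_{E_0}^+(x)+\eta\le\pi_{E_0}^+(x')+\eta\le\pi_{R'}^+(x')+2\eta,\\ \pi_{R'}^-(x')&\le\pi_{E_0}^-(x')+\eta\le\pi_{E_0}^-(x)+\eta\le\pi_R^-(x)+2\eta .\end{aligned}$$

The first threshold of the new guard is lower by $2\eta$ than that of the old guard, and its second threshold is higher by $2\eta$. So if the old guard is $+1$ at $x$, the new guard is $+1$ at $x'$. If the new guard is $-1$ at $x'$, the old guard is therefore not $+1$ at $x$, and by the second line it is $-1$. This proves (A.3) unless both guards vanish.

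If both vanish, then for every old block $H\subset E$ and every new block $H'\subset E'$,

$$\begin{aligned}\pi_H^+(x)&\le\pi_H^+(x')\le\pi_{R'}^+(x')+\eta\le2\eta(\ell T-t-1)+\eta<2\eta\ell T,\\ \pi_{H'}^-(x')&\le\pi_{H'}^-(x)\le\pi_R^-(x)+\eta\le2\eta((\ell-1)T+t)+\eta<2\eta\ell T.\end{aligned}$$

By (A.1), no remaining old test is $+1$ at $x$, and no remaining new test is $-1$ at $x'-u$. Thus $\Phi(x)\le0\le\Phi'(x'-u)$, and (A.3) is proved.

*Step 5: the pattern $\Psi$.* By (A.3), the function equal to $\Phi$ on $V$ and to $\Phi'(\cdot-u)$ on $V'$ is well defined and isotonic on $V\cup V'$. Let $\Psi(x)$ be its maximum over the points of $V\cup V'$ that are at most $x$, or $-1$ if there are none. This is a pattern that extends it.

Finally, $\Phi(v)=0$ forces $G(v)=0$ and hence $\chi(v)=1$. Likewise $\Phi'(v)=0$ forces $\chi(u+v)=2$. Now (a) and (b) follow from (A.2). $\square$

**Proof of Theorem 1.** *Step 1: parameters.* Put $K=\lceil1/h_n(16d^2c)\rceil$ and $h=1/K$. Let $C_0=C_0(\beta)\ge64$ be a constant fixed in Step 2, and set

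$$\Delta=\frac{h^\beta}{C_0d^{\beta+2}},\qquad\sigma=\frac{h^\gamma}{2d},\qquad\theta=\frac{h^\gamma}{\sqrt n},\qquad L=\left\lceil\frac{4d\Delta}\theta\right\rceil .$$

With $C=2^{\beta+1}C_0$ we have $\Delta/2\ge\varrho\ge n^{-1/2}\ge\theta$. Hence $L\le8d\Delta/\theta$ and $n\ge d^4$. The choice of $h$ gives $\theta\ge h^{1+\beta}$ and $\theta\ge16d^2ch$. Using also $\gamma\le\beta$, we obtain

$$L\le\sqrt n,\qquad Ldh\le1/8,\qquad Lcdh\le\Delta/2,\qquad\Delta\le\sigma/2.\tag{A.4}$$

For $0\le j\le L$ put

$$\mu_j=\frac\Delta\sigma\Big(1-\frac{2j}L\Big),\qquad\tau_j=\frac\Delta2-jcdh .$$

Then $|\mu_j|\le1/2$, $|\mu_j-\mu_{j-1}|\le n^{-1/2}$ and $\tau_L\ge0$.

Apply Lemma 2 with $T=\lceil d^{\varepsilon/4}\rceil$, $J=\lceil2\nu/\varepsilon\rceil$, and the largest $s$ for which $p\le d/2$. Since $(T+1)^J>d^{\nu/2}\ge L$, the laws $\Pi_0,\dots,\Pi_L$ are available. As $J$ is fixed, $s\eta^2$ is of order $d^{1-3\varepsilon/4}$. Let $Q$ be $n$ times the cost of the estimator, so that $Q\le d^\nu\exp(d^{1-\varepsilon})$. For large $d$,

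$$2LQ\delta\le3/8.\tag{A.5}$$

*Step 2: a family of laws in $\mathcal P_d(c)$.* An *instance* consists of a pattern $\Psi$, a colouring $\chi$ and a number $\mu\in\{\mu_0,\dots,\mu_L\}$. Take two independent random signs $\xi_1,\xi_2$, both with mean $\mu$, and define a random field on $\mathbb Z^p$ by

$$k\longmapsto\begin{cases}\Delta\Psi(k)&\text{if }\Psi(k)\ne0,\\ \sigma\xi_{\chi(k)}&\text{if }\Psi(k)=0.\end{cases}\tag{A.6}$$

Its mean is isotonic, because $|\sigma\mu|\le\Delta$.

Let $\mathcal Z$ be the set of vectors in $\{0,1\}^{d-p}$ with exactly $\lfloor(d-p)/2\rfloor$ ones. It is an antichain with at least $2^{d/2}/(d+1)$ elements. Assign an instance to every $z\in\mathcal Z$, with independent signs. For $(k,k')\in\mathbb Z^p\times\mathbb Z^{d-p}$, let $z$ be the indicator vector of the positive coordinates of $k'$. If $z\in\mathcal Z$, let $w(k,k')$ be the field (A.6) of the instance at $z$. Otherwise let $w(k,k')$ be $\Delta$ or $-\Delta$, according as $z$ has too many or too few ones. Then $|w|\le\sigma$, and $\mathbb Ew$ is isotonic and bounded by $\Delta$.

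Let $U$ be independent of $w$, with independent coordinates having a fixed $C^\infty$ density that is supported in $(0,1)$ and bounded by $2$. Define

$$W(x)=w\big(\lfloor x/h+U\rfloor\big)+c\sum_jx_j .$$

Then $|W|\le1$ and (C1) holds. Put $t=\|x-x'\|$. The rounded points for $x$ and $x'$ differ with probability at most $2dt/h$. Since $2\gamma\le1$,

$$\operatorname{Var}\{W(x)-W(x')\}\le4\sigma^2\min(1,2dt/h)\le8d\sigma^2(t/h)^{2\gamma}\le t^{2\gamma},$$

which is (C3).

The function $M_0(x)=M(x)-c\sum_jx_j$ is a convolution with a smooth product kernel. Its partial derivatives of order $r$ are bounded by $C_r\Delta h^{-r}$, with $C_r$ independent of $d$. For $r=\lceil\beta\rceil-1$, its Taylor remainder of degree $r$ is therefore at most

$$C'\Delta\min\{(dt/h)^r,(dt/h)^{r+1}\}\le C'\Delta(dt/h)^\beta,$$

where $C'$ depends only on $\beta$. Choose $C_0\ge2C'$, so that this is at most $t^\beta/2$. The linear term is absorbed in $P_x$ if $\beta>1$, and contributes at most $cdt\le t^\beta/2$ otherwise. Hence (C2) holds.

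At a node there is no rounding, so $M_0(hk,hz)=\mathbb Ew(k,z)$.

*Step 3: one instance.* Consider $n$ independent copies of the field (A.6). A *query* at $k$ returns their $n$ values at $k$. Let $g(k)$ be computed from $k$ by any deterministic procedure making at most $Q$ queries.

Draw $a$ uniformly from $\{0,\dots,K-1\}^p$. Independently draw a type $j$ uniformly from $\{0,\dots,L+1\}$. Each type specifies a random instance, built from objects independent of $a$, and an event called *failure*.

- Type $0$: the instance is $(\Phi(\cdot-a),1,\mu_0)$ with $\Phi\sim\Pi_0$. Failure means $g(a)<\tau_0$.
- Type $j$, $1\le j\le L$: the instance is $(\Psi(\cdot-a),\chi(\cdot-a),\mu_{j-1})$, with $\Psi,\chi,u$ from Lemma 2. Failure means $g(a)\ge\tau_{j-1}$ and $g(a+u)<\tau_j$.
- Type $L+1$: the instance is $(\Phi(\cdot-a),1,\mu_L)$ with $\Phi\sim\Pi_L$. Failure means $g(a)\ge\tau_L$.

We claim that

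$$\mathbb P(\text{failure})\ge1/(144n).\tag{A.7}$$

The proof is a hybrid argument. Let $\phi_j$ be the probability of failure for type $j$. For $0\le j\le L$, let $P_j$ be the probability that $g(a)\ge\tau_j$ under the instance $(\Phi(\cdot-a),1,\mu_j)$ with $\Phi\sim\Pi_j$. Thus $P_0=1-\phi_0$ and $P_L=\phi_{L+1}$.

For $1\le j\le L$, modify the experiment of type $j$ by giving the $n$ signs of colour $2$ the mean $\mu_j$. Call the resulting probability $\mathbb P^*$. Its likelihood ratio with respect to the original experiment has second moment

$$\left\{1+\frac{(\mu_j-\mu_{j-1})^2}{1-\mu_{j-1}^2}\right\}^n\le e^{4/3}<4 .$$

By the Cauchy–Schwarz inequality, $\mathbb P^*(\text{failure})\le2\sqrt{\phi_j}$.

Under $\mathbb P^*$, run the procedure at $a$ on the comparison field built from $\Phi(\cdot-a)$ and the signs of colour $1$ alone. Its queries are determined by $a$, $\Phi$ and these signs. By Lemma 2(a), with probability at least $1-Q\delta$ all of them have the same answers in the actual field, and then the two runs coincide. Hence

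$$\mathbb P^*\{g(a)\ge\tau_{j-1}\}\ge P_{j-1}-Q\delta .$$

For the run at $a+u$, first replace $a$ by $a'-u$, where $a'$ is uniform on $\{0,\dots,K-1\}^p$ and independent of everything else. This changes the joint law by at most $p/K\le dh$ in total variation. The same comparison, now with $\Phi'(\cdot-a')$, the signs of colour $2$ and Lemma 2(b), gives

$$\mathbb P^*\{g(a+u)\ge\tau_j\}\le P_j+Q\delta+dh .$$

It follows that $P_{j-1}-P_j\le2\sqrt{\phi_j}+2Q\delta+dh$. Summing over $j$ and using (A.4) and (A.5), we get

$$1-\phi_0-\phi_{L+1}\le2\sum_{j=1}^L\sqrt{\phi_j}+\frac12 .$$

Therefore $\sum_{j=0}^{L+1}\sqrt{\phi_j}\ge1/4$. The average of the $\phi_j$ is then at least $1/\{16(L+2)^2\}\ge1/(144n)$, which is (A.7).

*Step 4: many instances.* For each $z\in\mathcal Z$, draw a location, a type and an instance independently as in Step 3. Generate $W_1,\dots,W_n$ from the resulting law of Step 2. Condition on the seed and on the rounding vectors $U_1,\dots,U_n$. One evaluation of the data can be simulated by at most $n$ queries. Hence

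$$g_z(k)=\tilde M_n(x)-c\sum_jx_j,\qquad x=(hk,hz),$$

is computed deterministically with at most $Q$ queries to the instances.

Let $F_z$ be the event of failure for $g_z$. For type $0$, the target of $g_z(a)$ is $\sigma\mu_0=\Delta$, and for type $L+1$ it is $-\Delta$. In both cases $F_z$ implies an error larger than $\Delta/2\ge\varrho$. For the other types, $F_z$ implies $g_z(a+u)<g_z(a)-cdh$, so that $\tilde M_n$ is not isotonic. The event in the theorem thus excludes every $F_z$.

Choose $z_1,\dots,z_r$, with $r=n^2$, uniformly without replacement and independently of everything else. The runs that decide $F_{z_l}$ query at most $2Q$ instances. The probability that, for some $l$, they query a chosen instance other than $z_l$ is at most $2Qr^2/|\mathcal Z|$.

Define $F_l^*$ like $F_{z_l}$, but with all queries to the other chosen instances answered by a fixed vector. Outside the event just bounded, $F_l^*$ and $F_{z_l}$ agree for all $l$. Condition on $z_1,\dots,z_r$ and on the instances that were not chosen, together with their signs. The events $F_l^*$ are then independent, and (A.7) applies to each. Consequently, for large $d$,

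$$\mathbb P(\text{no }F_z\text{ occurs})\le e^{-n/144}+2Qn^4(d+1)2^{-d/2}\le1/n .$$

This bound is an average over laws in $\mathcal P_d(c)$, so it holds for at least one of them. $\square$

**Proof of Theorem 2.** We have $1/N\le h_N(c)\le h\le2h_N(c)$, since $c\le1$ and $\gamma\le1/2$. Put $\lambda=h^\gamma N^{-1/2}$. Then $\lambda\le h^{2\gamma}$. Since $h$ is at least one of the two terms that define $h_N(c)$, we also have $\lambda\le h\max(c,h^\beta)$.

Let $Z=\hat M_n-M$. For neighbouring nodes, Bernstein's inequality and (C3) give

$$\mathbb P\{Z(x+he_j)-Z(x)<-\lambda\}\le\exp\left(-\frac{n\lambda^2}{2h^{2\gamma}+8\lambda/3}\right)\le e^{-3n/(14N)}=n^{-3d}.$$

Hoeffding's inequality gives $\mathbb P\{|Z(x)|>N^{-1/2}\}\le2n^{-7d}$. There are at most $n^d$ nodes. So Lemma 1 applies with $\zeta=N^{-1/2}$, except with probability at most $(d+2)n^{-2d}\le1/n$. $\square$

**Proof of Proposition 1.** Let $h=2^{-l}$, with $l$ the smallest integer such that $h^\beta\le n^{-1/2}$. By Hoeffding's inequality, with probability at least $1-1/n$ we have $|\hat M_n-M|\le\zeta:=C'(d\log n/n)^{1/2}$ at all nodes. Thus $\mathcal I_h\hat M_n$ has error at most $\zeta+h^\beta$.

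For $a\le a'$ in $\{0,\dots,2^l\}^d$, let $o(a,a')$ have as its $j$th coordinate the integer in $[a_j,a_j']$ divisible by the highest power of $2$, counting $0$ as divisible by $2^{l+1}$. Define

$$f(hk)=\max_{a\le k}\ \min_{a'\ge k}\ \hat M_n\big(h\,o(a,a')\big).$$

This is isotonic in $k$. Taking $a'=k$, and then $a=k$, shows that $|f-M|\le\zeta$ at the nodes.

If the highest power for coordinate $j$ is $2^i$, then $[a_j,a_j']$ contains only one multiple of $2^i$. That multiple is $k_j$ rounded up or down to a multiple of $2^i$. Hence $f(hk)$ uses at most $(2l+4)^d$ nodes, and $\mathcal I_hf$ is the required estimator. $\square$

**Proof of Corollary 1.** Since $\beta/(1-\gamma)\le4$, we have

$$h_N(c)^\beta\le(n/N)^2h_n(c)^\beta,\qquad h_n(16d^2c)^\beta\ge(16d^2)^{-4}h_n(c)^\beta .$$

For $c=n^{-\kappa}$ we also have $\max\{n^{-1/2},h_n(c)^\beta\}=n^{-\alpha^*}$. By Theorem 2, every $\alpha<\alpha^*$ is feasible. The case $N<1$ is covered by the zero estimator, because then $n=O(d^2)$.

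No $\alpha>1/2$ is feasible. Take $d=1$ and $W(x)=cx+\xi/2$, where $\xi$ is a random sign whose mean has to be estimated.

Finally, suppose that $\alpha^*<1/2$ and that some $\alpha>\alpha^*$ is feasible with constant $b$. In Theorem 1, $\varrho$ is at least a constant times $d^{-12}n^{-\alpha^*}$. Take $n=d^\nu$ with a large fixed integer $\nu$. For large $d$ we then have $c\le1/(2d)$, $\varrho\ge\max(n^{-1/2},b\,d^{\,b}n^{-\alpha})$ and $(nd)^b\le\exp(d^{1/2})$. This contradicts Theorem 1. $\square$

**Proof of Theorem 3.** Write $v(x,y)=(F(x,y),F_X(x))$, and let $e(x,y)$ be the error of its empirical version. Fix a small $\zeta\in(0,f_0/2)$. If $C_1$ is large enough, then with probability at least $1-1/n$,

$$\|e(x,y)\|\le\zeta N^{-1/2},\qquad\|e(x',y)-e(x,y)\|\le\zeta(h/N)^{1/2}$$

for all $y$ and all neighbouring nodes $x,x'$. Indeed, the increments involve sets of inputs of probability at most $f_1h$, and $h\ge1/N$. For a fixed set of inputs, monotonicity in $y$ reduces the supremum over $y$ to at most $2n+2$ events, at an additive cost $1/n$. Bernstein's inequality and a union bound then apply.

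The map $H(v_1,v_2)=(v_1/v_2)^m$ has bounded first and second derivatives on the convex set $\{0\le v_1\le v_2,\ f_0/2\le v_2\le1\}$. Write

$$H(v+e)-H(v)=\int_0^1\nabla H(v+te)^\top e\,dt .$$

This is $O(\|e\|)$. With primes denoting values at $x'$, its increment from $x$ to $x'$ is of order

$$\|e'-e\|+\|e\|\big(\|v'-v\|+\|e'-e\|\big),$$

and $\|v'-v\|\le f_1h$. Integrate over $y$, and choose $\zeta$ small in terms of $m,f_0,f_1$. Then $Z=\hat\varphi_{m,n}-\varphi_m$ satisfies $|Z|\le N^{-1/2}$ at the nodes, and

$$|Z(x')-Z(x)|\le(h/N)^{1/2}\le h^{1+\beta}$$

for neighbouring nodes. Lemma 1 with $c=0$ completes the proof. $\square$
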